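\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ov}{\overline}

\title{Singular arcs as population shares: small frictions force
polymorphism in a long-season consumer-resource game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers compete for an exhaustible resource and divide one season between
feeding and laying eggs. When the season is long enough, the uninvadable
strategy found by Bernhard, Grognard, Mailleret and Akhmetzhanov has a singular
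arc, on which each individual mixes the two activities. These authors asked
whether the singular control can be read as the share of the population that is
feeding, and found that it cannot.

We prove that the answer is reversed by any sufficiently small positive
friction, in the form of a cost per meal, a digestion time, or both. Strategies
are open loop, and individuals start without reserves. No single feeding
schedule is then uninvadable. Uninvadable populations exist, and they consist of
pure strategists. As the friction vanishes, their feeding share converges in
mean square to the frictionless strategy, and the frequency of the most common
schedule tends to zero. At most times on the arc, individuals asymptotically
follow a cycle of explicit period, with phases uniformly distributed over the
population.

For a cost per meal, we also prove convergence of the shares, along
subsequences, in control-affine games of any dimension with an environment
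driven by the mean control. Besides smoothness and boundedness, this requires
the resident's control to appear in the first derivative of the mutant's switch
function on singular arcs.
\end{abstract}

\noindent\textbf{Key-words:} Differential games, Wardrop equilibrium, Singular
arc, Polymorphism, Life-history theory

\section{Introduction}

\subsection{Context and contribution}

Optimal control models of life histories describe how an organism divides its
time or energy between competing activities \cite{PS}. Their solutions often
contain singular arcs, where the control takes intermediate values. If the
activities exclude each other, such a value needs an interpretation. It may stand
for a fast alternation within each individual, or for the fraction of the
population engaged in one activity, as in \cite{SAS}. The two readings predict
different things about how individuals differ from each other.

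The question was examined by Bernhard, Grognard, Mailleret and Akhmetzhanov
\cite{BGMA} in the seasonal consumer-resource model of \cite{AGM}. The collective
optimum of that model can be invaded (see also \cite{AGMB}), and they constructed
an uninvadable strategy with a new singular arc. Two of their remarks are our
starting point. First, the singular control is obtained after a single
differentiation of the switch function, instead of the usual two. Second, it
cannot be read as a share of pure strategists, because the energy of such an
individual is correlated with its current activity. The reading that they retain
is a monomorphic population whose members alternate quickly.

Infinitely fast alternation is free in that model. Here we add a small cost per
meal, a small digestion time, or both, and describe all uninvadable populations
as these frictions vanish. The first remark turns out to reverse the second.
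Because the resident's control appears after one differentiation, a mutant that
eats slightly earlier than the others profits, at first order, from any
fluctuation of the feeding share. A population following one common cycle is
therefore invaded. Individuals have to take turns, and the singular control
becomes a population share (Theorem~\ref{main}). This mechanism operates in a
large class of games (Theorem~\ref{general}). In the consumer-resource model we
also determine how the turns are taken.

That a small interface cost selects a periodic pattern, with a cube root law for
the period, is due to M\"uller \cite{Mu} for a minimization problem. We borrow
the use of measures on rescaled patterns from Alberti and M\"uller \cite{AM}, and
a subadditivity argument of the kind used in \cite{EO}. Our contribution concerns
the game, where each individual reacts to the oscillations created by the others.
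Minimization leaves the phase of a pattern free, whereas we show that competition
determines its distribution. Continuous distributions of a single date are
classical in timing games \cite{Vi,Iw}. In mean field games with switching costs,
it has been noted that pure equilibria may fail to exist \cite{LWY}. Our result
also recalls Harsanyi's purification theorem \cite{Ha}, but our individuals are
identical and have no private information.

\subsection{The model}

We choose units in which the coefficients $a$ and $b$ of \cite{BGMA} and the
initial resource are equal to one. The remaining parameters are the depletion
rate $c>0$ and the season length $T$.

A \emph{strategy}, or schedule, is a measurable function $v:[0,T]\to[0,1]$, where
$1$ means feeding and $0$ means laying. It is \emph{pure} if $v\in\{0,1\}$ almost
everywhere (a.e.). The set $\cU$ of strategies is compact and metrizable in the
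weak topology of $L^2$. A \emph{population} is a probability measure $\mu$ on
$\cU$. The points of its support are its \emph{morphs}, and a bar denotes the
mean under $\mu$. We write $\bar u=\int v\,\d\mu(v)$. If the morphs are pure,
$\bar u(t)$ is the share of the population feeding at time $t$.

The resource $n$, and the assimilation rate $g$ and energy $p$ of an individual,
obey
\begin{equation}\label{dyn}
\dot n=-cn\bar u\,,\qquad \eps\dot g=-g+nv\,,\qquad \dot p=-p+g\,,
\end{equation}
with $n(0)=1$ and $g(0)=p(0)=0$. Here $\eps\in[0,1/2]$ is the digestion time, and
$g=nv$ if $\eps=0$. Fitness is
\begin{equation}\label{fit}
J(v,n)=\int_0^T(1-v)p\,\d t-\delta M(v)\,.
\end{equation}
The number of meals $M(v)$ is the least $j$ such that $v$ is a.e.\ the indicator
of a union of $j$ intervals, and is $+\infty$ if there is no such $j$. Each meal
costs $\delta\ge0$, and the last term is omitted if $\delta=0$. We measure the
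friction by
\[
\ell=(\eps^2+\delta)^{1/3}\,.
\]
The model of \cite{BGMA} is the case $\ell=0$.

A \emph{best reply} to $\mu$ is a maximizer of $J(\cdot,n)$, where $n$ is
generated by $\mu$. A population is \emph{uninvadable}, or is a (Wardrop)
\emph{equilibrium}, if all its morphs are best replies to it.

We assume that the season is long enough for a singular arc to occur:
\begin{equation}\label{long}
T>\ln2+\frac1{c-1}\ln\frac{c+1}2\,,
\end{equation}
where the last term is $1/2$ if $c=1$.

\section{Uninvadable populations}

\subsection{The frictionless strategy}

For a given $n$, introduce the frictionless energy, adjoint variable and switch
function
\[
p_v(t)=\int_0^t\e^{s-t}nv\,\d s\,,\quad
\lambda_v(t)=\int_t^T\e^{t-s}(1-v)\,\d s\,,\quad
\sigma_v=n\lambda_v-p_v\,,
\]
and let $x_v=p_v/n$. Differentiation gives
\begin{equation}\label{sdot}
\dot\lambda_v=\lambda_v-1+v\,,\qquad
\dot\sigma_v+\sigma_v=n\,[\lambda_v(2-c\bar u)-1]\,.
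\end{equation}
Let $k(r)=\e^{-r}-\e^{-r/\eps}$, where $\e^{-r/\eps}$ is read as zero if
$\eps=0$. Solving (\ref{dyn}), we find
\begin{equation}\label{kernel}
(1-\eps)J=\iint_{0<s<t<T}n(s)k(t-s)v(s)(1-v(t))\,\d s\,\d t
-(1-\eps)\delta M(v)\,.
\end{equation}
Thus $(1-\eps)J=J_0-P$, where $J_0(v,n)=\int_0^Tnv\lambda_v\,\d t$ and
\[
P(v)=\iint_{0<s<t<T}n(s)\e^{-(t-s)/\eps}v(s)(1-v(t))\,\d s\,\d t
+(1-\eps)\delta M(v)\,.
\]

The strategy $u^*$ below is that of \cite{BGMA}. We need to know that there is no
other frictionless equilibrium, and prove this in the appendix. A star marks the
quantities belonging to $u^*$ in its own environment.

\begin{proposition}\label{zero}
Assume (\ref{long}) and $\ell=0$. There is exactly one equilibrium. It has a
single morph $u^*$, which is its only best reply. There is a time $t_1$ with
$0<t_1<\hat t:=T-\ln2$ such that:
\begin{enumerate}
\item on $[0,t_1]$, $u^*=1$ and $\sigma^*(t)\ge\gamma_0(t_1-t)$ for some
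$\gamma_0>0$;
\item on the singular arc $I=(t_1,\hat t)$, $x^*=\lambda^*\in(1/2,1)$ and
$cu^*=2-1/x^*$. There $0<u^*<1/2$, and $u^*$ extends smoothly to $\bar I$ with
$\dot u^*<0$ and $u^*(\hat t)=0$;
\item on $(\hat t,T]$, $u^*=0$ and $\sigma^*<0$.
\end{enumerate}
\end{proposition}

\subsection{The effect of a small friction}

Let $\cX$ be the space of measurable functions $V:\IR\to[0,1]$ with the distance
$\int\e^{-|s|}|V(s)-V'(s)|\,\d s$. It is complete and separable. Let $W_u\in\cX$
be the $1$-periodic function equal to $1$ on $[0,u)$ and to $0$ on $[u,1)$. For
$t\in I$, put
\begin{equation}\label{period}
\tau(t)=\left(\frac{12\,\bigl(\eps^2+\delta/n^*(t)\bigr)}
{(2-cu^*(t))\,u^*(t)^2\,(1-u^*(t))^2}\right)^{1/3}.
\end{equation}
Extend strategies by zero outside $[0,T]$. We compare two laws on $\cX$:
\begin{itemize}
\item $\nu_t$, the law of $y\mapsto v(t+\tau(t)y)$ when $v$ is drawn from $\mu$;
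\item $\nu_t^*$, the law of $y\mapsto W_{u^*(t)}(y+\varphi)$ when $\varphi$ is
uniform on $[0,1]$.
\end{itemize}

\begin{theorem}\label{main}
Let $c>0$ and $T$ satisfy (\ref{long}). There are constants $\ell_0,C>0$ such
that the following holds for $0<\ell<\ell_0$.
\begin{enumerate}
\item Equilibria exist, and all their morphs are pure.
\item Every equilibrium satisfies
\[
\|\bar u-u^*\|_{L^2(0,T)}\le C\sqrt\ell
\]
and has at least $\frac12\log_2(1/\ell)-C$ morphs. No equilibrium is
monomorphic.
\item As $\ell\to0$, uniformly over equilibria,
\[
\int_I\mathrm{dist}(\nu_t,\nu_t^*)\,\d t\to0\,,
\]
where $\mathrm{dist}$ is the Prokhorov distance.
\item As $\ell\to0$, uniformly over equilibria, $\sup_v\mu(\{v\})\to0$.
\end{enumerate}
\end{theorem}

An evolutionarily stable schedule would be a monomorphic equilibrium, so none
exists. In the third statement the distance is taken before integrating in time.
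The phases are therefore spread across individuals at one and the same date.

The proof occupies the rest of this section and the next one.

\subsection{Existence, purity and weak convergence}\label{basic}

\paragraph{Existence}
The double integral in (\ref{kernel}) is continuous in $(\eps,v,\mu)$. The
function $M$ is lower semicontinuous on $\cU$ and does not depend on $\mu$. Hence
the set of best replies is nonempty and has a closed graph in $\mu$. Associate
with $\mu$ the convex set of probability measures carried by its best replies.
The Kakutani--Fan--Glicksberg theorem gives a fixed point, as in \cite{MC}. This
argument also applies to $\ell=0$.

\paragraph{Purity}
If $\delta>0$, best replies have $M<\infty$ and are pure. Let $\delta=0<\eps$,
and suppose that $E=\{\eta<v<1-\eta\}$ has positive measure for some $\eta>0$.
Take density points $s<t$ of $E$, and let $E_1,E_2$ be the parts of $E$ in small
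neighbourhoods of them. Put
$f=\mathbf 1_{E_1}/|E_1|-\mathbf 1_{E_2}/|E_2|$. Along $v+\theta f$, which is
admissible for small $|\theta|$, (\ref{kernel}) is a quadratic polynomial in
$\theta$. Since $k(0)=0$, its leading coefficient tends to $n(s)k(t-s)>0$ as the
neighbourhoods shrink. So $v$ is not a maximizer. This proves statement 1.

\paragraph{Weak convergence}
From now on we consider an arbitrary sequence of equilibria with $0<\ell\to0$,
and omit its index. It is enough to prove the remaining statements along a
subsequence. The letters $C$ and $\gamma$ denote positive constants independent
of the index and of the morph.

Suppose that the populations converge, and that some morphs converge to $v$.
Comparison with a strategy $w$ having $M(w)<\infty$ gives
$J_0(v,n)\ge J_0(w,n)$ for the limiting $n$. Such $w$ are dense in $\cU$, so $v$
is a frictionless best reply. Every morph of the limit population is a limit of
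morphs. Hence that population is a frictionless equilibrium, and
Proposition~\ref{zero} gives $v=u^*$. By compactness, the whole support of $\mu$
shrinks weakly to $u^*$. Consequently $n\to n^*$, $\lambda_v\to\lambda^*$ and
$\sigma_v\to\sigma^*$, uniformly in time and over morphs.

The gradient in $v$ of the double integral in (\ref{kernel}) is a continuous
function equal to $\sigma_v+O(\eps)$. If $\delta=0$, a morph equals $1$ where this
gradient is positive and $0$ where it is negative. If $\delta>0$, the gradient
vanishes at every switch in $(0,T)$, since a switch can be moved without changing
$M$. A morph is then constant on any interval where the gradient has no zero, and
weak convergence identifies the constant. In both cases, for any fixed
$\alpha\in(0,t_1)$ and $\beta\in(\hat t,T)$ and for small $\ell$,
\begin{equation}\label{ends}
\text{every morph equals }u^*\text{ outside }[\alpha,\beta]\,.
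\end{equation}

For a strategy $v$, write
\[
h=v-u^*,\qquad z=\lambda_v-\lambda^*,\qquad Z=\max_{[0,t_1]}|z|\,.
\]
Then
\begin{equation}\label{zdot}
\dot z=z+h\,,\qquad z(T)=0\,,\qquad|\dot z|\le2\,.
\end{equation}
We have shown in particular that
\[
N:=\ov{Z^2}+\int_{t_1}^T\ov{z^2}\,\d t\longrightarrow0\,.
\]

\subsection{Eating ahead of the others}

Weak convergence would allow the whole population to oscillate in step. The next
lemma excludes this.

\begin{lemma}\label{virial}
$\|\bar h\|_{L^2}^2\le C(\eps+\sqrt N)$.
\end{lemma}

\begin{proof}
Let $v$ be a morph, and consider the mutant $v(\cdot+\eta)$ with $\eta>0$. It has
no more meals than $v$. Its double integral in (\ref{kernel}) is
\[
\iint_{\eta<s<t<T+\eta}n(s-\eta)\,k(t-s)\,v(s)(1-v(t))\,\d s\,\d t\,.
\]
The right derivative at $\eta=0$ exists, by (\ref{ends}) and because $n$ is
Lipschitz, and it must be nonpositive. Replacing $k(r)$ by $\e^{-r}$ in that
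derivative causes an error $O(\eps)$. Hence
\begin{equation}\label{vir}
c\int_0^Tn\bar u\,v\lambda_v\,\d t\le\lambda_v(0)-p_v(T)+C\eps\,.
\end{equation}
For $u^*$ there is a corresponding equality. Indeed, by (\ref{sdot}), the function
$p^*(1-\lambda^*)+\max(\sigma^*,0)$ has derivative $-cn^*\lambda^*u^{*2}$, so that
\begin{equation}\label{virstar}
c\int_0^Tn^*\lambda^*u^{*2}\,\d t=\lambda^*(0)-p^*(T)\,.
\end{equation}

If a fixed function $f$ is Lipschitz on $[0,t_1]$ and on $(t_1,T]$, then
(\ref{zdot}) and integration by parts give $\int_0^Tf\bar h=O(\sqrt N)$. Moreover,
\[
|n-n^*|(t)\le c\left|\int_0^t\bar h\right|
\le c\bigl(|\bar z(t)|+|\bar z(0)|+\|\bar z\|_{L^1}\bigr)\,,
\]
so $\|n-n^*\|_{L^1}=O(\sqrt N)$. The mean of the left side of (\ref{vir}) is
therefore $c\int n^*\lambda^*\bar u^2+O(\sqrt N)$. The mean of the right side is
$\lambda^*(0)-p^*(T)+O(\eps+\sqrt N)$. Subtracting (\ref{virstar}), we obtain
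\[
\int_0^Tn^*\lambda^*(\bar h^2+2u^*\bar h)\,\d t\le C(\eps+\sqrt N)\,.
\]
The term linear in $\bar h$ is $O(\sqrt N)$. Finally, $n^*\lambda^*$ is bounded
away from zero on $[0,\beta]$, and $\bar h=0$ after $\beta$.
\end{proof}

\section{Inside the singular arc}

Passing to a subsequence, assume that $\eps^2/\ell^3\to\vartheta\in[0,1]$. Put
\[
\kappa=1-\frac{cu^*}2\,,\qquad m=\vartheta+\frac{1-\vartheta}{n^*}\,,\qquad
\Phi_t(L)=\frac{\kappa\,u^{*2}(1-u^*)^2}{12}L^2+\frac mL\,.
\]
Notice that $\kappa\ge1/2$ on $(t_1,T]$. We shall see that a cycle of length
$\ell L$ loses $\ell^2n^*\Phi_t(L)$ in fitness per unit time. For $t\in I$,
$\Phi_t$ has a unique minimizer $L^*(t)>0$, and $\tau(t)/\ell\to L^*(t)$. Let
\[
E^*=\int_In^*(t)\,\Phi_t(L^*(t))\,\d t\,.
\]

\subsection{The loss of fitness}

\subsubsection{An exact formula}

Morphs minimize $\cL(v)=J_0(u^*,n)-(1-\eps)J(v,n)$. We have
\[
J_0(v,n)-J_0(u^*,n)=\int_0^Tn\,(h\lambda^*+u^*z+hz)\,\d t\,.
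\]
The function $q=nx^*$ satisfies $q(0)=0$ and
\begin{equation}\label{qdot}
\dot q+q=nu^*-cq\bar h\,.
\end{equation}
By (\ref{zdot}), $\int_0^T(\dot q+q)z=-\int_0^Tqh$. Also
$h(\lambda^*-x^*)\le0$ by Proposition~\ref{zero}. Hence
\begin{equation}\label{loss}
\cL(v)=\int_0^Tn|\lambda^*-x^*|\,|h|\,\d t-c\int_0^Tq\bar hz\,\d t+Q(v)+P(v)\,,
\end{equation}
where $Q(v)=-\int_0^Tnhz\,\d t$. If $h=0$ on $[0,\alpha]$, substituting
$h=\dot z-z$ gives
\begin{equation}\label{Q}
Q(v)=\frac12n(\alpha)z(\alpha)^2
+\int_\alpha^Tn\left(1-\frac{c\bar u}2\right)z^2\,\d t\,.
\end{equation}

\subsubsection{Periodic mutants}

\begin{lemma}\label{upper}
$\min\cL\le(E^*+o(1))\,\ell^2$.
\end{lemma}

\begin{proof}
Fix a positive $L\in C^1(\bar I)$ and let $\Theta(t)=\int_{t_1}^t\d s/L(s)$. For
$\varphi\in[0,1]$ define
\[
v_\varphi(t)=W_{u^*(t)}\bigl(\varphi+\Theta(t)/\ell\bigr)\quad\text{on }I\,,
\qquad v_\varphi=u^*\quad\text{elsewhere.}
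\]
We bound the mean over $\varphi$ of $\cL(v_\varphi)$. The first term of
(\ref{loss}) vanishes. The second has mean zero, whatever the resident population
does, because $\int_0^1v_\varphi\,\d\varphi=u^*$.

Let $S_u$ be the $1$-periodic function equal to $\min(y,u)-uy-u(1-u)/2$ for
$y\in[0,1]$. It has derivative $W_u-u$, mean zero, and mean square
$u^2(1-u)^2/12$. The function
\[
y_\varphi(t)=\ell L(t)\,S_{u^*(t)}\bigl(\varphi+\Theta(t)/\ell\bigr)
\]
vanishes at $\hat t$ and satisfies
$\dot y_\varphi-y_\varphi=h+\ell R(t,\varphi+\Theta/\ell)$ on $I$, with
\[
R(t,\cdot)=(\dot L-L)S_{u^*}+L\dot u^*\,\partial_uS_{u^*}\,.
\]
This remainder is bounded and piecewise continuous, and has mean zero in its
periodic variable. Integrating period by period and comparing with (\ref{zdot}),
we get $z=y_\varphi+o(\ell)$ on $\bar I$, uniformly in $\varphi$. After $\hat t$,
$z=0$. We apply (\ref{Q}) with $\alpha=t_1$, and use $n\to n^*$ and
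$\bar u\to u^*$:
\[
\ell^{-2}\int_0^1Q(v_\varphi)\,\d\varphi\le L(t_1)^2
+\int_In^*\frac{\kappa u^{*2}(1-u^*)^2}{12}L^2\,\d t+o(1)\,.
\]

Meals end at the times in $\bar I$ where $\varphi+\Theta/\ell-u^*$ is an integer,
and possibly at $t_1$. Call these times $t^{(j)}$. Any pair $s<t$ with
$v_\varphi(s)=1$ and $v_\varphi(t)=0$ encloses one of them. Hence
\[
P(v_\varphi)\le\sum_j\bigl[\eps^2\bigl(n(t^{(j)})+C\eps\bigr)+\delta\bigr]
=\ell^2\left(\int_I\frac{n^*m}L\,\d t+o(1)\right),
\]
by convergence of Riemann sums. Altogether,
\[
\limsup\ell^{-2}\min\cL\le L(t_1)^2+\int_In^*\Phi_t(L(t))\,\d t\,.
\]

The right side can be made arbitrarily close to $E^*$. Start from
$L=\min(L^*,1/\eta)$, which raises the integral by $O(\eta)$. On
$[t_1,t_1+\eta^2]$, replace it by a linear function with $L(t_1)=\eta$, at a
further cost $O(\eta)$. Then approximate it uniformly by smooth functions.
\end{proof}

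\subsubsection{The loss of the residents}

\begin{lemma}\label{energy}
We have $N+\bar P\le C\ell^2$, and
\begin{equation}\label{sharp}
\int_In^*\kappa\,\ov{z^2}\,\d t+\bar P\le(E^*+o(1))\,\ell^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be a morph, take $\alpha$ as in (\ref{ends}), and put
$A=\int_\alpha^{t_1}|h|$. Since $|h|\le1$, we have
$\int_\alpha^{t_1}(t_1-t)|h|\ge A^2/2$. By (\ref{zdot}),
$Z\le\e^T(|z(\alpha)|+A)$. Recall that $n\ge\e^{-cT}$ and
$\sigma^*\ge\gamma_0(t_1-t)$ on $[0,t_1]$. The first term of (\ref{loss}) and the
first term of (\ref{Q}) thus add up to at least $2\gamma Z^2$, with $\gamma$
independent of $\alpha$.

The part of the integral in (\ref{Q}) over $[\alpha,t_1]$ is at least
$-c(t_1-\alpha)Z^2/2$. Fix $\alpha$ so that this is at least $-\gamma Z^2$. After
$t_1$, write $1-c\bar u/2=\kappa-c\bar h/2$.

By (\ref{zdot}) and (\ref{qdot}), the second term of (\ref{loss}) has mean
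\[
-c\int_0^Tq(\dot{\bar z}-\bar z)\bar z
=\frac c2\int_0^T(q+nu^*-cq\bar h)\,\bar z^2
\ge-C\int_0^T|\bar h|\,\ov{z^2}\,.
\]
All morphs have the same loss $\min\cL$, and therefore
\begin{equation}\label{coerc}
\gamma\,\ov{Z^2}+\int_{t_1}^Tn\kappa\,\ov{z^2}+\bar P
\le\min\cL+C\int_0^T|\bar h|\,\ov{z^2}\,.
\end{equation}

The last term is the effect of the population's own oscillations. The function
$(\ov{z^2})^{1/2}$ is $2$-Lipschitz and vanishes at $T$, and the integral of its
square is at most $CN$. Its maximum is thus at most $CN^{1/3}$, which gives
$\|\ov{z^2}\|_{L^2}\le CN^{5/6}$. Lemma~\ref{virial} and $\eps\le\ell$ give
$\|\bar h\|_{L^2}\le C(N+\ell^2)^{1/4}$. Hence
\[
\int_0^T|\bar h|\,\ov{z^2}\le C(N+\ell^2)^{13/12}=o(N+\ell^2)\,.
\]
The left side of (\ref{coerc}) is at least a constant times $N+\bar P$. With
Lemma~\ref{upper}, this yields first $N+\bar P\le C\ell^2$, and then
(\ref{sharp}).
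\end{proof}

Lemmas~\ref{virial} and~\ref{energy} give $\|\bar u-u^*\|_{L^2}\le C\sqrt\ell$.
With $K$ pure morphs, $\bar u$ takes at most $2^K$ values. Since $|\dot u^*|$ is
bounded away from zero on $I$, this forces
$\|\bar u-u^*\|_{L^2}\ge\gamma2^{-K}$. Statement 2 follows.

\subsection{The individual cycle}

\subsubsection{Rescaling}

Define
\[
\omega(r)=\ov{\|v(\cdot+r)-v\|_{L^1(\IR)}}\,,\qquad
\Gamma(r)=\int_0^{T-r}n(s)\,\ov{v(s)(1-v(s+r))}\,\d s\,,
\]
with $\Gamma(r)=0$ for $r\ge T$. Then
\begin{equation}\label{Pbar}
\bar P=\eps\int_0^\infty\e^{-\theta}\Gamma(\eps\theta)\,\d\theta
+(1-\eps)\delta\bar M\,.
\end{equation}
We claim that
\begin{equation}\label{transl}
\omega(r)\le C(r+\eps)/\ell\qquad(r\ge0)\,.
\end{equation}
If $\vartheta<1$, Lemma~\ref{energy} gives $\bar M\le C/\ell$, and
$\omega(r)\le2r\bar M$. If $\vartheta=1$, it gives
$\int_0^\eps\Gamma\le C\eps^2/\ell$. Since $\omega(r)\le2\e^{cT}\Gamma(r)+2r$, the
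mean of $\omega$ over $[0,\eps]$ is then at most $C\eps/\ell$. Averaging
$\omega(r)\le\omega(s)+\omega(|r-s|)$ over $s\in[0,\eps]$ proves (\ref{transl})
for $r\le\eps$. Subadditivity extends it to all $r$.

Extend $z$ continuously by constants outside $[0,T]$. To $(t,v)$ associate
\[
V(s)=v(t+\ell s)\,,\qquad Y(s)=z(t+\ell s)/\ell\,.
\]
Let $\Pi^\ell$ be the image of $\d t\otimes\mu$ under $(t,v)\mapsto(t,V,Y)$, a
measure on $\bar I\times\cX\times C(\IR)$.

The laws of $Y$ are tight, because $Y$ is $2$-Lipschitz and
$\int Y(0)^2\,\d\Pi^\ell\le C$. By (\ref{transl}), $V$ is within mean distance
$C(\rho+\eps/\ell)$ of its moving average of width $\rho$. For fixed $\rho$ these
averages lie in a compact subset of $\cX$, and $\eps/\ell\to0$. So the sequence of
laws of $V$ is totally bounded, hence tight. Along a subsequence, $\Pi^\ell$
converges to a measure $\d t\,\Pi_t$. We write $\IE_t$ for the expectation under
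$\Pi_t$.

A shift of $(V,Y)$ by $s$ amounts to a change of $t$ by $\ell s$. Therefore
$\Pi_t$ is stationary for a.e.\ $t$. Passing to the limit in the integrated form
of (\ref{zdot}), where $z\to0$ uniformly, gives
\begin{equation}\label{Ydot}
\dot Y(s)=V(s)-u^*(t)\qquad\Pi_t\text{-almost surely.}
\end{equation}

\subsubsection{The cost of meals}

Let $G_t(\rho)=\IE_t\int_0^1V(s)(1-V(s+\rho))\,\d s$. We show that for every
$\rho>0$,
\begin{equation}\label{liminf}
\liminf\ell^{-2}\bar P\ge\int_In^*m\,\frac{G_t(\rho)}\rho\,\d t\,.
\end{equation}
Translation is jointly continuous on $\IR\times\cX$. Thus, if $r/\ell\to\rho$ and
$f$ is continuous,
\[
\int_If(s)\,\ov{v(s)(1-v(s+r))}\,\d s\longrightarrow\int_If(t)G_t(\rho)\,\d t\,.
\]

Since $\int v(s)(1-v(s+\rho\ell))\,\d s\le\rho\ell M(v)$, the second term of
(\ref{Pbar}) contributes at least $(1-\vartheta)\int_IG_t(\rho)\,\d t/\rho$ to the
left side of (\ref{liminf}).

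For the first term, assume $\vartheta>0$, fix $\theta>0$, and let
$j=\lfloor\rho\ell/(\eps\theta)\rfloor$. An individual that feeds at time $s$ and
lays at time $s+j\eps\theta$ passes from feeding to laying across one of the $j$
steps of length $\eps\theta$. Hence, for small $\ell$,
\[
\int_In(s)\,\ov{v(s)(1-v(s+j\eps\theta))}\,\d s
\le\e^{c\rho\ell}\,j\,\Gamma(\eps\theta)\,.
\]
It follows that
$\liminf(\ell/\eps)\Gamma(\eps\theta)\ge(\theta/\rho)\int_In^*G_t(\rho)\,\d t$. By
Fatou's lemma and $\int_0^\infty\theta\e^{-\theta}\d\theta=1$, the first term of
(\ref{Pbar}) contributes at least $\vartheta\int_In^*G_t(\rho)\,\d t/\rho$. This
proves (\ref{liminf}).

Let $\iota_t=\liminf_{i\to\infty}iG_t(1/i)$. From (\ref{sharp}), (\ref{liminf}),
Fatou's lemma and lower semicontinuity of second moments, we get
\begin{equation}\label{limit}
\int_In^*\bigl[\kappa\,\IE_tY(0)^2+m\,\iota_t\bigr]\d t\le E^*\,.
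\end{equation}

\subsubsection{Periodicity}

Fix a $t$ at which $\Pi_t$ is stationary, (\ref{Ydot}) holds and the bracket in
(\ref{limit}) is finite. Write $u=u^*(t)$.

As $G_t$ is continuous and $\iota_t<\infty$, we have $G_t(0)=0$. So $V$ takes only
the values $0$ and $1$. By stationarity,
\[
\IE_t\int_0^1|V(s+\rho)-V(s)|\,\d s=2G_t(\rho)\,.
\]
By Fatou's lemma and lower semicontinuity of total variation, the mean number of
jumps of $V$ per unit time is at most $2\iota_t$. The line is thus divided into a
locally finite family of feeding and laying intervals. None is unbounded, since
(\ref{Ydot}) would then make $|Y|$ tend to infinity, which stationarity excludes.

Let $B$ be the interval containing $0$. We use two standard consequences of
stationarity (Palm's formulas). First,
$\IE_tY(0)^2=\IE_t[\,|B|^{-1}\int_BY^2\,]$. Second, $\IE_t[V(0)/|B|]$ and
$\IE_t[(1-V(0))/|B|]$ both equal the mean number of meals per unit time, which is
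at most $\iota_t$.

Put $\Lambda=|B|/u$ if $B$ is a feeding interval, and $\Lambda=|B|/(1-u)$
otherwise. The second formula gives $\IE_t[1/\Lambda]\le\iota_t$. On $B$, the
function $Y$ is affine and ranges over an interval of length $u(1-u)\Lambda$. Its
mean square there is at least $u^2(1-u)^2\Lambda^2/12$. Consequently
\[
\kappa\,\IE_tY(0)^2+m\,\iota_t\ge\IE_t\Phi_t(\Lambda)\ge\Phi_t(L^*(t))\,.
\]
By (\ref{limit}), equality holds for a.e.\ $t$, and then $\Lambda=L^*(t)$ almost
surely. By stationarity, the same applies to the interval containing each rational
point. All feeding intervals therefore have length $uL^*$, and all laying
intervals have length $(1-u)L^*$. In other words, $V$ belongs almost surely to the
circle
\[
\mathcal O_t=\bigl\{s\mapsto W_{u^*(t)}(s/L^*(t)+\varphi)\ :\
\varphi\in\IR/\mathbb Z\bigr\}\subset\cX\,.
\]

\subsection{The distribution of phases}

The distance from $V$ to $\mathcal O_t$ is bounded and continuous on $I\times\cX$,
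so its integral against $\Pi^\ell$ tends to zero. By statement 2, the distance
from $\bar u(t+\ell\,\cdot)$ to the constant $u^*(t)$ tends to zero in $L^1(I)$.
Along a further subsequence, the following therefore hold for a.e.\ $t\in I$:
\begin{itemize}
\item the law of $v(t+\ell\,\cdot)$ under $\mu$ concentrates near the compact set
$\mathcal O_t$;
\item its barycentre $\bar u(t+\ell\,\cdot)$ converges to the constant
$u=u^*(t)$;
\item $u$ is irrational, because $u^*$ is strictly monotone on $I$.
\end{itemize}
For such a $t$, these laws are relatively compact. Any limit is given by a
distribution $\pi$ of the phase $\varphi$ such that
\[
\int W_u(y+\varphi)\,\d\pi(\varphi)=u\qquad\text{for a.e.\ }y\,.
\]
For $j\ne0$, the $j$-th Fourier coefficient of $W_u$ vanishes only if $ju$ is an
integer, which never happens here. All the nonconstant Fourier coefficients of
$\pi$ must then vanish, and $\pi$ is uniform.

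Since $\tau(t)/\ell\to L^*(t)$ and dilations act continuously on $\cX$, we obtain
$\nu_t\to\nu_t^*$ for a.e.\ $t$. Dominated convergence gives statement 3.

Finally, suppose that along a subsequence $\mu$ has an atom of mass at least
$w>0$. Then so does $\nu_t$. By tightness, so does its limit $\nu_t^*$, which is
false. This proves statement 4 and completes the proof of
Theorem~\ref{main}.\qed

\section{Further remarks}

\subsection{General control-affine games}

The convergence of the shares uses little of the structure of (\ref{dyn}). We now
isolate what it needs when the friction is a cost per meal.

\subsubsection{The problem}

Let the individual state $y$ and the environment $n$ be vectors of any dimensions,
with fixed initial values, and let
\begin{gather*}
\dot y=F_0(t,y,n)+vF_1(t,y,n)\,,\qquad\dot n=R_0(t,n)+\bar uR_1(t,n)\,,\\
J=\Psi(y(T))+\int_0^T\bigl[L_0(t,y,n)+vL_1(t,y,n)\bigr]\d t-\delta M(v)\,.
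\end{gather*}
Strategies, populations and equilibria are defined as before. Put
$H_i=L_i+\lambda\cdot F_i$, where $\dot\lambda=-\partial_y(H_0+vH_1)$ and
$\lambda(T)=\nabla\Psi(y(T))$. The switch function is $\sigma=H_1$. The
individual's own control cancels from its first derivative, which takes the form
\begin{equation}\label{A1}
\dot\sigma=A_0(t,y,n,\lambda)+A_1(t,y,n,\lambda)\,\bar u\,,\qquad
A_1=\partial_nH_1\cdot R_1\,.
\end{equation}

\paragraph{Assumptions}
\begin{enumerate}
\item The data are $C^1$. For all $v,\bar u\in\cU$, the states exist on $[0,T]$
and remain in a fixed compact set.
\item For every best reply $v$ to an equilibrium of the game with $\delta=0$, we
have $A_1\ne0$ a.e.\ on $\{0<v<1\}$.
\end{enumerate}
The second assumption is the property noticed in \cite{BGMA}: on a singular arc,
one differentiation determines the resident's control. In their model
$A_1=-cn\lambda$.

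\begin{theorem}\label{general}
Under these assumptions, equilibria exist for every $\delta\ge0$. Any sequence of
equilibria $\mu_j$ with $0<\delta_j\to0$ has a subsequence converging to an
equilibrium $\mu$ of the game with $\delta=0$. Along any such subsequence:
\begin{enumerate}
\item the share $\bar u_j$ of individuals using $v=1$ converges in $L^2(0,T)$ to
the mean control $\bar u$ of $\mu$;
\item if $\bar u$ is not pure, $\mu_j$ is polymorphic for large $j$;
\item if $\bar u$ has infinite essential range, the number of morphs tends to
infinity.
\end{enumerate}
\end{theorem}

\subsubsection{Proof of the theorem}

\paragraph{Compactness}
The equations are affine in the controls. By Ascoli's theorem and uniqueness of
solutions, weak convergence of $(v,\bar u)$ implies uniform convergence of
$(y,n,\lambda)$, and convergence of the payoff without its cost term. The
arguments of Section~\ref{basic} then apply. Equilibria exist, their limits are
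equilibria for $\delta=0$, and limits of morphs are best replies to the limit.

\paragraph{Products of controls}
Let $v_j$ be morphs of $\mu_j$ converging weakly to $v$. Each $v_j$ has finitely
many switches, and $\sigma_j$ vanishes at those in $(0,T)$. Hence $v_j\sigma_j$ is
Lipschitz, with derivative $v_j\dot\sigma_j$. In the limit, the maximum principle
gives $v\sigma=\max(\sigma,0)$. Since $\dot\sigma=0$ a.e.\ on $\{\sigma=0\}$, this
function has derivative $v\dot\sigma$.

Now $v_j\sigma_j\to v\sigma$ weakly. The derivatives, which are bounded, therefore
converge weakly too. By (\ref{A1}), this means that
\[
A_1\,v_j\bar u_j\longrightarrow A_1\,v\bar u\qquad\text{weakly.}
\]
By assumption 2, $v_j\bar u_j\to v\bar u$ weakly on $\{0<v<1\}$. On the
complementary set, $0\le v_j\le1$ forces $v_j\to v$ strongly, and the same
conclusion holds. Thus $\int_0^Tv_j(\bar u_j-\bar u)\to0$.

\paragraph{Conclusion}
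By compactness of $\cU$, this convergence is uniform over the morphs of $\mu_j$.
Averaging gives $\int_0^T\bar u_j(\bar u_j-\bar u)\to0$, which together with weak
convergence yields $\|\bar u_j-\bar u\|_{L^2}\to0$. A strong limit of pure
strategies is pure. A strong limit of functions with at most $2^K$ values has at
most $2^K$ values. This gives the last two statements.\qed

\subsection{The two readings of a mixed strategy}

The negative answer of \cite{BGMA} is correct at $\ell=0$, where
Proposition~\ref{zero} excludes any polymorphism. The correlation between energy
and activity on which it rests is still present for $\ell>0$. It is the term $Q$
in (\ref{loss}), of mean size $\ell^2$, and its balance with the cost of meals
sets the period (\ref{period}). For small friction, the two readings of the
singular control thus hold together. A typical individual feeds during a fraction
of its cycle close to $u^*(t)$, and at most instants a fraction of the population
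close to $u^*(t)$ is feeding.

The second property is due to competition. If $c=0$, any single best reply is an
equilibrium, and for $\ell>0$ its feeding share is always $0$ or $1$. Yet for
$T>2\ln2$ the frictionless optimum has an arc with $u=1/2$. So assumption 2 cannot
be dropped from Theorem~\ref{general}.

Polymorphism here means diversity of schedules. It could be genetic, or result from
a random draw made at birth. We have not proved that the equilibrium is unique for
$\ell>0$, or that an evolutionary process converges to it. The bounds in
statement 2 of Theorem~\ref{main} are not claimed to be sharp.

\appendix
\section{The frictionless equilibrium}

We prove Proposition~\ref{zero}. Let $\ell=0$, and let $\mu$ be an equilibrium,
which exists by Section~\ref{basic}. A best reply $v$ equals $1$ where
$\sigma_v>0$ and $0$ where $\sigma_v<0$. Its fitness is positive, so
$\sigma_v(0)=\lambda_v(0)>0$ and $\sigma_v(T)=-p_v(T)<0$. Hence $v=1$ near $0$ and
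$v=0$ near $T$. The function $\chi_v=\ln(\lambda_v/x_v)$ is then defined on
$(0,T)$, has the sign of $\sigma_v$, and satisfies
\begin{equation}\label{chi}
\dot\chi_v=2-c\bar u-\frac{1-v}{\lambda_v}-\frac v{x_v}\,.
\end{equation}

\subsection{Shape of the mean control}

Let $w(t)=\int_0^t(1-c\bar u)$. We have $\lambda_v<1$, and $x_v\le\lambda_v$
a.e.\ where $v>0$. By (\ref{chi}), $\chi_v-w$ is strictly decreasing for every
best reply. Moreover, for a.e.\ $t$,
\begin{equation}\label{sandwich}
\mu\{\chi_v(t)>0\}\le\bar u(t)\le\mu\{\chi_v(t)\ge0\}\,,\qquad
\dot w(t)=1-c\bar u(t)\,.
\end{equation}

Suppose that $w(r)>\max(w(r_1),w(r_2))$ for some $r_1<r<r_2$. Since $w$ is
Lipschitz, almost every level is attained only at times where (\ref{sandwich})
holds and $\dot w\ne0$. Choose such a level between these two values. Let $s$ be
the last time before $r$, and $t$ the first time after $r$, at which it is
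attained. Then $\dot w(s)>0>\dot w(t)$, so $\bar u(s)<\bar u(t)$. But
$w(s)=w(t)$ gives $\chi_v(s)>\chi_v(t)$ for every morph, and (\ref{sandwich})
gives $\bar u(s)\ge\bar u(t)$.

This contradiction shows that $w$ is nonincreasing up to some time $t_0$ and
nondecreasing afterwards. Thus $c\bar u\ge1$ on $[0,t_0]$ and $c\bar u\le1$ on
$[t_0,T]$. Each $\chi_v$ is strictly decreasing on $(0,t_0)$.

\subsection{All best replies coincide}

There is a morph $v'$ with $\sigma_{v'}(t_0)\ge0$. This is clear if $t_0=0$, and
otherwise follows from (\ref{sandwich}) as $t\uparrow t_0$ and compactness of the
support. Hence $t_0<T$, and on $[0,t_0)$ we have $\sigma_{v'}>0$ and $v'=1$.

Let $v$ be any best reply. Put $\zeta=\lambda_{v'}-\lambda_v$ and
$\Delta=\sigma_{v'}-\sigma_v$, so that $(v'-v)\Delta\ge0$. On $[t_0,T]$,
(\ref{sdot}) gives
\[
\frac{\d}{\d t}(\zeta\Delta)=(v'-v)\Delta+n(2-c\bar u)\zeta^2\ge n\zeta^2\,.
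\]
Since $\zeta(T)=0$,
\begin{equation}\label{zD}
\zeta(t_0)\Delta(t_0)\le-\int_{t_0}^Tn\zeta^2\,\d t\,.
\end{equation}

Suppose that $\sigma_v(t_0)<0$. Then $\Delta(t_0)>0$, and $\sigma_v(s)=0$ for some
$s<t_0$, with $v=1$ on $[0,s]$. The two energies agree at $s$, so
$n\zeta(s)=\Delta(s)>0$. As $\dot\zeta\ge\zeta$ on $[s,t_0]$, we get
$\zeta(t_0)>0$, contradicting (\ref{zD}).

So $\sigma_v(t_0)\ge0$ and $v=1$ on $[0,t_0]$. Then $\Delta(t_0)=n\zeta(t_0)$, and
(\ref{zD}) forces $\zeta=0$ on $[t_0,T]$. Hence $v=v'$.

\subsection{Identification of the arc}

Call $u$ this unique best reply, and drop the subscripts. On a component of
$\{\chi<0\}$, we have $u=0$ and $\dot\chi=2-1/\lambda$, with $\lambda$ decreasing.
So $\chi$ is concave there. The component must therefore extend to $T$, and
$\lambda\le1/2$ at its left end.

On a component of $\{\chi>0\}$, we have $u=1$ and $\dot\chi=2-c-1/x$, with
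$\dot x=1+(c-1)x>0$ because $x<\lambda<1$. So $\chi$ is convex there and cannot
vanish at both ends. The component must therefore start at $0$.

There are thus times $0<t_1\le t_2<T$ such that $\chi>0$ before $t_1$, $\chi=0$ on
$[t_1,t_2]$, and $\chi<0$ after $t_2$. From
$\lambda(t_2)=1-\e^{t_2-T}\le1/2$ we get $t_2\ge\hat t$. Before $t_1$, $x$ equals
the increasing function $X(t)=\int_0^t\e^{(c-1)s}\d s$. Condition (\ref{long})
says that $X(\hat t)>1/2$, which excludes $t_1=t_2$.

On $[t_1,t_2]$, we have $x=\lambda$, and (\ref{chi}) gives $cu=2-1/x$. In
particular $x\ge1/2$, so $t_2=\hat t$. On this arc,
\[
\dot x=x-1+\frac{2-1/x}c\,,\qquad x(\hat t)=\frac12\,.
\]
The right side is increasing in $x$, negative at $1/2$ and positive at $1$. The
backward solution therefore stays in $[1/2,1)$ and has $\dot x<0$. It meets $X$
exactly once, which determines $t_1$. So $u=u^*$ is unique, $\dot u^*<0$ on the
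closed arc, and $u^*=1-x+\dot x<1/2$ there.

Finally, (\ref{sdot}) gives
\[
\dot\sigma^*(t_1^-)=-c\,n^*(t_1)\lambda^*(t_1)\bigl(1-u^*(t_1^+)\bigr)<0\,.
\]
Since $\sigma^*>0$ on $[0,t_1)$, this yields
$\sigma^*(t)\ge\gamma_0(t_1-t)$ on $[0,t_1]$.\qed

\end{document}
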